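# SHORT PROOFS OF REWARD FACTOR IDENTIFICATION AND SPARSE ELICITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Identifying Reward Factors for Sparse Preference Elicitation* (Anonymous, 2026) has two main theorems. The first determines when population comparisons identify a reward dictionary. The second bounds the questions needed to learn a new user's sparse composition. We give simpler proofs of both under the original hypotheses. Identification follows from one pair of set inclusions, and its stability follows from the triangle inequality. Weight estimation follows from one optimality inequality in $\ell_1$, which treats answer noise and dictionary error together. Both lower bounds follow from a sum over the leaves of a decision tree. The simpler arguments also improve the constants: the factor error falls from $4\nu$ to $2\nu/(1-\nu)$, and the estimation constants fall from 52 and 16 to 32 and 2.

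## 1 INTRODUCTION

A personalized reward model combines shared factors with weights that vary by user. Interpreting the weights requires the data to determine the factors, and using them requires learning them from few answers. Anonymous (2026), called *the source* below, addresses these requirements in its Theorems 1 and 2. Either can be regarded as its main theorem, so we prove every part of both and keep their numbering. The two proofs can be read independently. We do not treat the source's Theorem 3, an extension to elicitation with impure anchors.

Compositions are normalized in $\ell_1$, and their errors are measured in $\ell_1$. The source obtains these errors through matrix inverses and Euclidean estimates. We stay on the simplex and estimate them directly.

**Contributions.** (i) We derive Theorem 1 from the inclusions $\{\rho_j\}\subseteq A\subseteq\operatorname{conv}\{\rho_j\}$, where $A$ is the closed set of population compositions. They describe all anchored dictionaries at once. This removes the separate argument for anchored populations, the change-of-basis lemma, the argument about faces, and the Neumann series with its operator norms (the source's Lemmas 3 and 5 and Proposition 3).

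(ii) We prove the weight bound in one pass. The source diagonalizes an ideal design, perturbs it, proves a Euclidean error bound, and converts it to $\ell_1$. It then repeats the optimality argument twice around an auxiliary population minimizer. Our proof uses no design matrix, eigenvalue, or auxiliary minimizer.

(iii) We obtain both lower bounds from counting and Cauchy–Schwarz, without mutual information, the chain rule for relative entropy, or Fano's inequality.

The source's proof of support recovery is already short. We keep its idea and drop only its table of pre-sampled answers.

## 2 RELATED WORK

**Identifiability of nonnegative factorizations.** The model, the algorithm, and the two theorems are due to Anonymous (2026), whose proofs are the only ones we know for the full statements. Uniqueness from pure rows goes back to Donoho & Stodden (2003); see also Arora et al. (2012) and Mao et al. (2017). Gillis (2012) expresses separability of a finite matrix factorization as an equality of convex hulls. Our Lemma 1 adapts that observation to rewards and to anchors that may exist only as limits. Matching vertices to factors by a coordinate above $1/2$ is taken from the source's Lemma 5.

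**Estimation in generalized linear models.** Error bounds from monotonicity of the score are standard (Juditsky & Nemirovski, 2019; Zhu et al., 2025). Those works assume a Euclidean modulus of monotonicity, which would still have to be computed here. We instead bound the $\ell_1$ error by the prediction error, in the spirit of compatibility conditions for the Lasso (van de Geer & Bühlmann, 2009). This bound and our composition bound both use the classical diagonal dominance argument (Varah, 1975).

**Lower bounds for testing.** Baldassini et al. (2013) count transcripts in adaptive group testing. Second-moment alternatives to Fano's inequality appear in Guntuboyina (2011) and Venkataramanan & Johnson (2018). We follow the short derivation of Baraud (2018) and write it out for adaptive comparisons.

## 3 IDENTIFICATION OF THE REWARD DICTIONARY

Fix $K\ge2$ and a distribution $\mu$ on items. Write $\|\cdot\|$ for the $L^2(\mu)$ norm, $\Delta_{K-1}$ for the probability simplex, and $\sigma(z)=1/(1+e^{-z})$. User $i\in I$ has reward and comparison kernel

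$$r_i=w_i^\top f,\qquad P_i(\tau,\tau')=\sigma\big(r_i(\tau)-r_i(\tau')\big).$$

The loading is $w_i=\beta_i a_i$, with scale $\beta_i>0$ and composition $a_i\in\Delta_{K-1}$. The population may be infinite.

**Assumption 1 (Normalization).** *The functions $f_1,\dots,f_K$ are linearly independent, with mean zero and norm one. The loadings $w_i$ span $\mathbb R^K$.*

Let $\mathcal M$ be the class of such parameterizations $\theta=(f,\{w_i\})$. Call two of them *equivalent* if each user has the same kernel in both. Put

$$A=\operatorname{cl}\{a_i:i\in I\},\qquad \mathcal D=\operatorname{cl}\operatorname{cone}\{r_i:i\in I\}.$$

### 3.1 Exact and approximate identification

**Definition 1 (Anchors).** *A parameterization is anchored if $e_1,\dots,e_K\in A$. It is $\nu$-anchored if each $k$ has a user $i$ with $a_{ik}\ge1-\nu$.*

**Theorem 1 (Identification).** *Let $\theta\in\mathcal M$.*

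*(i) **Anchored populations.** If $\theta$ is anchored, then $\mathcal D=\operatorname{cone}\{f_1,\dots,f_K\}$. Every equivalent anchored parameterization has $\tilde f=Pf$ and $\tilde w_i=Pw_i$ for one permutation matrix $P$. In particular, scales agree, and compositions agree up to $P$.*

*(ii) **General populations.** An equivalent anchored parameterization exists if and only if $\operatorname{conv}A$ has exactly $K$ extreme points $\rho_1,\dots,\rho_K$. It is then unique up to relabeling, with factors*

$$g_j=\rho_j^\top f/d_j,\qquad d_j=\|\rho_j^\top f\|. \tag{1}$$

*(iii) **Approximate anchors.** Suppose $\mathcal D$ has exactly $K$ extreme rays and $\theta$ is $\nu$-anchored with $\nu<1/2$. After relabeling,*

$$\|g_k-f_k\|\le\frac{2\nu}{1-\nu}\le4\nu\qquad\text{for all }k.$$

*Every equivalent $\nu$-anchored $\tilde\theta\in\mathcal M$ satisfies*

$$\min_\pi\max_k\|f_k-\tilde f_{\pi(k)}\|\le\frac{4\nu}{1-\nu}\le8\nu.$$

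*If $\nu<1/4$, each reward $\beta a^\top f$ with $\beta>0$ and $a\in\Delta_{K-1}$ equals $\hat\beta\hat a^\top g$, where $\hat\beta>0$, $\mathbf1^\top\hat a=1$, and*

$$|\hat\beta/\beta-1|\le\varepsilon:=\frac{2\nu}{1-2\nu},\qquad \|\hat a-a\|_1\le\frac{2\varepsilon}{1-\varepsilon}. \tag{2}$$

For $\nu\le1/20$, part (iii) of the source invokes (2) with the larger value $\varepsilon_1=2(1-\nu)\varepsilon$ in place of $\varepsilon$. Theorem 1 therefore includes those scale and composition bounds. As in the source, $a$ need not belong to the population, and $\hat a$ may have negative entries. The proof is in Appendix B.

## 4 ELICITATION OF A SPARSE COMPOSITION

A new user has scale $\beta$ and composition $a^\star\in\Delta_{K-1}$, with support $S$ of size $s$. A question is a pair of items with true contrast $x=f(\tau)-f(\tau')$. Given the past, its answer is Bernoulli with mean $\sigma(\beta\langle a^\star,x\rangle)$. The learner sees the contrast $\hat x$ computed from a frozen dictionary.

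### 4.1 Probes and assumptions

**Assumption 2 (Resolution and scale).** *We have $\min_{k\in S}a^\star_k\ge\Delta_->0$ and $\beta\ge\beta_->0$.*

Repeatedly halving $[K]$ gives a binary tree of depth $L=\lceil\log_2K\rceil$. The margin of a contrast at a nonroot node $G$ is

$$\vartheta(x;G)=\min\Big\{-\max_{k\notin G}x_k,\ \ \Delta_-\min_{k\in G}x_k+(1-\Delta_-)\min_{k\notin G}x_k\Big\}.$$

Given $\vartheta_0>\eta\ge0$ and $\delta\in(0,1)$, set

$$b=\sigma\big(\beta_-(\vartheta_0-\eta)\big)-\tfrac12,\qquad \bar T=2L\lceil1/\Delta_-\rceil,\qquad r=\Big\lceil\frac{\log(2\bar T/\delta)}{2b^2}\Big\rceil.$$

**Assumption 3 (Available probes).** *Each nonroot node $G$ has $r$ pairs, fixed in advance and possibly repeated, with $\vartheta(\hat x;G)\ge\vartheta_0$. All pairs the algorithm asks satisfy $\|x-\hat x\|_\infty\le\eta$.*

**Assumption 4 (Bounded logits).** *For a known $R$, the pairs used to estimate weights satisfy $\beta|\langle a^\star,\hat x_t\rangle|\le R$.* We write $c_R=\sigma'(R)$.

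### 4.2 The algorithm and its guarantees

**Algorithm 1 (CS-Elicit; Anonymous, 2026).**

1. Mark the root positive. Test both children of each positive nonsingleton node on their $r$ pairs. A child is positive if its mean answer exceeds $1/2$. Let $\hat S$ collect the positive singletons, and stop if it is empty.
2. For each $k\in\hat S$, ask $r'$ fresh questions. The pairs depend only on $k$, $\hat S$, and the pool, and for a fixed $\gamma>0$ they satisfy
$$\Big\|\hat x_t-\gamma\Big(e_k-\frac{\mathbf1}{2|\hat S|}\Big)\Big\|_\infty\le\frac{\gamma}{4|\hat S|}.$$
3. Using these answers $y_t$, let $\hat w$ minimize $\sum_t[\log(1+e^{\langle w,\hat x_t\rangle})-y_t\langle w,\hat x_t\rangle]$ over
$$\mathcal W=\{w\ge0:\ \operatorname{supp}w\subseteq\hat S,\ |\langle w,\hat x_t\rangle|\le R\text{ for all }t\}.$$
Return $\hat S$ and $\hat a=\hat w/\mathbf1^\top\hat w$. If $\hat w=0$, take $\hat a=e_k$ for any $k\in\hat S$.

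The second lower bound uses the source's *hard family* of $M=K-s+1$ users, all of scale $\beta_-$. For $s\ge2$, put mass $(1-\Delta_-)/(s-1)$ on each of the first $s-1$ coordinates and mass $\alpha=\Delta_-$ on one other coordinate. For $s=1$, put mass $\alpha=1$ on one coordinate.

**Theorem 2 (Elicitation).** *Let Assumptions 1 and 2 hold.*

*(i) **Support.** Under Assumption 3, with probability at least $1-\delta$, Step 1 returns $S$ after at most $2sL$ tests. These use at most $2sLr=O\big(s\log K\cdot b^{-2}\log(\log K/(\Delta_-\delta))\big)$ questions.*

*(ii) **Weights.** Suppose Assumption 4 also holds, and put $n=sr'$. Given $\hat S=S$, with probability at least $1-\delta$,*

$$\|\hat a-a^\star\|_1\le\frac{32\,s^{3/2}}{\beta_-c_R\gamma}\sqrt{\frac{\log(2s/\delta)}{n}}+\frac{2s\eta}{c_R\gamma}.$$

*(iii) **Lower bounds.** Let $s\Delta_-\le1$. Suppose an adaptive randomized strategy asks at most $Q$ questions and recovers the support of every admissible $s$-sparse user with probability at least $2/3$. Then*

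$$\text{(a)}\quad Q\ge\log_2\Big[\tfrac23\tbinom Ks\Big],\qquad\qquad\text{(b)}\quad\kappa^2Q\ge\log\frac{4M}{9}.$$

*In (b), $\kappa^2=(\beta_-\bar\gamma\alpha)^2/(4c_R)$, and each queried contrast must satisfy $\|x\|_\infty\le\bar\gamma$ and $\beta_-|\langle a,x\rangle|\le R$ throughout the hard family.*

Part (i) is the source's statement, and part (ii) lowers its constants 52 and 16. Part (iii) implies both of its lower bounds. Since $\binom Ks\ge(K/s)^s$, bound (a) gives $Q\ge\frac{2s}{3\log2}\log\frac Ks-2$. Since $Q\ge0$ and $(9/4)^{2/3}<2$, bound (b) gives $\kappa^2Q\ge\frac23\kappa^2Q\ge\frac23\log M-\log2$. The proof is in Appendix C.

## 5 CONCLUSION

Anchored dictionaries correspond to simplices that contain the population and have their vertices in its closure. Near purity makes these vertices diagonally dominant, and CS-Elicit's weight probes are diagonally dominant by construction. In both cases the triangle inequality supplies the required $\ell_1$ estimate. Like the source's theorems, these results do not cover dictionary extraction from finitely many comparisons.

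## A PRELIMINARIES

We cite two textbook results, both also used by the source.

*Minkowski's theorem* (Rockafellar, 1970, §§17–18). If $A\subset\mathbb R^K$ is compact, then $\operatorname{conv}A$ is compact and is the convex hull of its extreme points, all of which lie in $A$.

*Hoeffding's inequality* (Hoeffding, 1963). If $Z$ is a sum of independent variables taking values in intervals of lengths $\ell_t$, then $\mathbb P(Z-\mathbb EZ\ge u)\le\exp(-2u^2/\sum_t\ell_t^2)$ for $u>0$.

We also record the cost of normalization. Let $p\in\Delta_{K-1}$, $\mathbf1^\top p'=1$, $\lambda\ge0$, and $\lambda'>0$. For $h=\lambda'p'-\lambda p$, we have $\lambda'(p'-p)=h-(\mathbf1^\top h)p$. Hence

$$\|p'-p\|_1\le\frac{2\,\|\lambda'p'-\lambda p\|_1}{\lambda'}. \tag{3}$$

## B PROOF OF IDENTIFICATION

Rewards have mean zero, so $r_i(\tau)=\mathbb E_{\tau'\sim\mu}\,\sigma^{-1}(P_i(\tau,\tau'))$. Thus two parameterizations are equivalent exactly when they have the same rewards.

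**Lemma 1 (All anchored dictionaries).** *A list $g_1,\dots,g_K$ is the dictionary of an anchored parameterization equivalent to $\theta$ if and only if it has the form (1) for points satisfying*

$$\{\rho_1,\dots,\rho_K\}\subseteq A\subseteq\operatorname{conv}\{\rho_1,\dots,\rho_K\}. \tag{4}$$

*Proof.* Let $r_i=\hat\beta_i\hat a_i^\top g$ be anchored. Along a sequence of users with $\hat a_i\to e_j$, we have $r_i/\hat\beta_i\to g_j\ne0$. The $f$-coordinates of these functions therefore converge to a nonzero nonnegative vector. Dividing by the coordinate sum shows that $a_i$ converges to some $\rho_j\in A$, and $\|g_j\|=1$ gives (1). Every $r_i$ is a nonnegative combination of the $g_j$, so every $a_i$ is a nonnegative combination of the $\rho_j$. The coefficients sum to one because all these points lie in the simplex. Taking the closure gives (4).

Conversely, assume (4). Since $A$ spans $\mathbb R^K$, the $\rho_j$ form a basis. The $g_j$ are thus independent, centered, and of unit norm. Write $a_i=\sum_jc_{ij}\rho_j$ with $c_i\in\Delta_{K-1}$. The loadings of $r_i$ on $g$ are $\hat w_{ij}=\beta_ic_{ij}d_j\ge0$. They are an invertible linear image of the $w_i$, so they are nonzero and span $\mathbb R^K$. Along users with $a_i\to\rho_j$, we have $c_i\to e_j$ and hence $\hat a_i\to e_j$. □

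*Proof of Theorem 1.* **(ii)** If (4) holds, $\operatorname{conv}A$ is a simplex with the $K$ independent vertices $\rho_j$. If $\operatorname{conv}A$ has exactly $K$ extreme points, they satisfy (4) by Minkowski's theorem. Lemma 1 now gives the existence criterion and determines the dictionary up to order. Independence of the factors determines the loadings.

**(i)** Uniqueness is contained in (ii). The closed cone generated by the $f_k$ contains every reward, and each $f_k$ is a limit of functions $r_i/\beta_i$. That cone therefore equals $\mathcal D$.

**(iii)** In $f$-coordinates, $\mathcal D$ is the cone over the compact convex base $\operatorname{conv}A\subseteq\Delta_{K-1}$. Its extreme rays correspond to the extreme points of this base, so (4) holds. For each $k$, it gives

$$\max_j\rho_{jk}\ge\sup_ia_{ik}\ge1-\nu>\tfrac12.$$

No point of the simplex has two coordinates above $1/2$. We may therefore relabel so that $t_k:=\rho_{kk}\ge1-\nu$ for all $k$. All factors have unit norm, so

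$$|d_k-t_k|\le\|d_kg_k-t_kf_k\|=\Big\|\sum_{l\ne k}\rho_{kl}f_l\Big\|\le\nu. \tag{5}$$

Consequently,

$$t_k\|g_k-f_k\|\le|t_k-d_k|+\|d_kg_k-t_kf_k\|\le2\nu,$$

which is the factor bound. By (ii), $\tilde\theta$ yields the same dictionary $g$ up to order. The triangle inequality then compares $f$ with $\tilde f$.

For (2), expand $w=\beta a=\sum_kc_k\rho_k$ with real coefficients. Its loading on $g$ is $\hat w=\sum_kc_kd_ke_k$. By $t_k\ge1-\nu$ and (5), both $e_k$ and $d_ke_k$ lie within $2\nu$ of $\rho_k$ in $\ell_1$. Thus

$$\|c-w\|_1\le2\nu\|c\|_1,\qquad\|\hat w-w\|_1\le2\nu\|c\|_1.$$

The first inequality gives $\|c\|_1\le\beta/(1-2\nu)$, and the second then gives $\|\hat w-w\|_1\le\varepsilon\beta$. Hence $\hat\beta=\mathbf1^\top\hat w$ is within $\varepsilon\beta$ of $\beta$, and it is positive when $\nu<1/4$. Applying (3) with $p=a$ and $p'=\hat a=\hat w/\hat\beta$ completes (2). □

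## C PROOFS OF THE ELICITATION GUARANTEES

*Proof of Theorem 2(i).* Consider a probe for $G$. If $G$ misses $S$, then $\langle a^\star,\hat x\rangle\le\max_{k\notin G}\hat x_k\le-\vartheta_0$. Otherwise $G$ carries mass $m\ge\Delta_-$. Put $u=\min_{k\in G}\hat x_k$ and $v=\min_{k\notin G}\hat x_k$. A positive margin forces $v<0<u$, so

$$\langle a^\star,\hat x\rangle\ge mu+(1-m)v\ge\Delta_-u+(1-\Delta_-)v\ge\vartheta_0.$$

Replacing $\hat x$ by $x$ changes the inner product by at most $\eta$. Each answer therefore reports correctly whether $G$ meets $S$ with probability at least $\frac12+b$.

Given the past, a test errs with probability at most $e^{-2rb^2}\le\delta/\bar T$ by Hoeffding's inequality. With probability at least $1-\delta$, none of the first $\bar T$ tests errs. An error-free run expands at most $s$ nodes at each of $L$ depths. Since $s\Delta_-\le1$, it returns $S$ within $2sL\le\bar T$ tests. □

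*Proof of Theorem 2(ii).* Condition on Step 1 with $\hat S=S$. The $n$ probes are now fixed, and their answers are independent. Write $\operatorname{avg}$ for $\frac1n\sum_t$.

*Design.* A probe for $k$ has the form $\hat x_t=\gamma(e_k-z_t)$, with all coordinates of $z_t$ in $[0,\frac3{4s}]$. For $h$ supported on $S$, this gives $|\langle h,\hat x_t\rangle|\ge\gamma\big(|h_k|-\frac3{4s}\|h\|_1\big)$. Each $k\in S$ receives the same number of probes, so

$$\operatorname{avg}|\langle h,\hat x_t\rangle|\ge\frac{\gamma}{4s}\|h\|_1. \tag{6}$$

In particular, $\mathcal W$ is compact and $\hat w$ exists.

*Optimality.* Let $w^\star=\beta a^\star$, which lies in $\mathcal W$ by Assumption 4. Put

$$h=\hat w-w^\star,\qquad u_t=\langle h,\hat x_t\rangle,\qquad m=\operatorname{avg}|u_t|,\qquad\xi=\operatorname{avg}\,(y_t-\mathbb Ey_t)\,\hat x_{t,S}.$$

Because $\sigma$ is $\frac14$-Lipschitz, $|\mathbb Ey_t-\sigma(\langle w^\star,\hat x_t\rangle)|\le\beta\eta/4$. Therefore

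$$\begin{aligned}
c_Rm^2\le c_R\operatorname{avg}u_t^2
&\le\operatorname{avg}\big[\sigma(\langle\hat w,\hat x_t\rangle)-\sigma(\langle w^\star,\hat x_t\rangle)\big]u_t\\
&\le\operatorname{avg}\big[y_t-\sigma(\langle w^\star,\hat x_t\rangle)\big]u_t\\
&\le\|\xi\|_\infty\|h\|_1+\frac{\beta\eta}4\,m
\ \le\ \Big(\frac{4s}\gamma\|\xi\|_\infty+\frac{\beta\eta}4\Big)m.
\end{aligned}$$

The first line uses $\sigma'\ge c_R$ on $[-R,R]$. The second holds because the loss has nonnegative derivative at $\hat w$ in the feasible direction $-h$. The last step uses (6).

If $m=0$, then $h=0$ by (6). Otherwise cancel $m$. Apply (3) with $p=\hat a$ and $p'=a^\star$, which also covers $\hat w=0$, and then (6):

$$\|\hat a-a^\star\|_1\le\frac{2\|h\|_1}\beta\le\frac{8sm}{\beta\gamma}\le\frac{32s^2\|\xi\|_\infty}{\beta c_R\gamma^2}+\frac{2s\eta}{c_R\gamma}. \tag{7}$$

*Noise.* Fix $j\in S$. We have $|\hat x_{tj}|\le\gamma$ on the $n/s$ probes for $j$, and $|\hat x_{tj}|\le\gamma/s$ on the rest. Thus $\sum_t\hat x_{tj}^2\le2n\gamma^2/s$. Hoeffding's inequality, with a union bound over $j$ and both signs, gives

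$$\|\xi\|_\infty\le\gamma\sqrt{\frac{\log(2s/\delta)}{ns}}$$

with probability at least $1-\delta$. Substitute this in (7) and use $\beta\ge\beta_-$. □

*Proof of Theorem 2(iii).* Fix the strategy's internal randomness. It becomes a binary decision tree of depth at most $Q$. Take $N$ admissible users with distinct supports, and let $\pi_j(y)$ be the probability that user $j$ reaches leaf $y$. A leaf is correct for at most one user, so the success probabilities sum to at most

$$V=\sum_y\max_j\pi_j(y).$$

Averaging over the internal randomness gives $2N/3\le\mathbb EV$.

For (a), take the $N=\binom Ks$ compositions that are uniform on $s$ coordinates, with scale $\beta_-$. There are at most $2^Q$ leaves, so $V\le2^Q$.

For (b), take the hard family, so $N=M$. At any question, let $p$ and $q$ be the answer probabilities of users $j$ and $1$. Their logits differ by at most $2\beta_-\bar\gamma\alpha$, so $|p-q|\le\beta_-\bar\gamma\alpha/2$. The logit bound gives $q(1-q)\ge c_R$. Hence

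$$\frac{p^2}q+\frac{(1-p)^2}{1-q}=1+\frac{(p-q)^2}{q(1-q)}\le e^{\kappa^2}.$$

Splitting a leaf multiplies its contribution to $\sum_y\pi_j(y)^2/\pi_1(y)$ by the left side. By induction on depth, that sum is at most $e^{\kappa^2Q}$. Cauchy–Schwarz and $\sum_y\pi_1(y)=1$ now give

$$V^2\le\sum_y\frac{\max_j\pi_j(y)^2}{\pi_1(y)}\le\sum_j\sum_y\frac{\pi_j(y)^2}{\pi_1(y)}\le Me^{\kappa^2Q}.$$

Therefore $(2M/3)^2\le Me^{\kappa^2Q}$, which is (b). □
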